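# Latent Anchors Without a Rank Bound: Identifying Nonnegative Tucker Decompositions by Isolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separable nnCANDELINC makes the nonnegative Tucker decomposition identifiable by placing *latent anchors* in a core of low canonical polyadic (CP) rank. This paper asks what the anchors identify when the rank is unrestricted. If each of $K$ anchors has mass at least $\gamma$, we show that the ambiguity in the factor matrices, summed over all modes, is $O(K\log(1/\gamma))$. The ambiguity disappears when the core vanishes around each anchor out to Hamming distance of order $\log(1/\gamma)$, and self-dual codes show that this order is necessary. When the anchors carry $39/40$ of every slice, only their immediate neighbors need to vanish. This gives, at every tensor order $N\ge3$, a model that is identifiable at every parameter value and has the full dimension of Tucker. None of these results requires sparse or well-conditioned factors.

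## 1. Introduction

A nonnegative Tucker decomposition describes multiway data through one latent variable per mode. The core tensor is the joint distribution of these variables, and each factor matrix says how one of them is observed. The parameters have a scientific meaning only if the data determine them, and in general the data do not (Kolda & Bader, 2009). Even with binary latent variables, a strictly positive core is not locally identifiable (Gu, 2022).

Most remedies place zeros in the factor matrices (Zhou et al., 2015; Agterberg & Zhang, 2025; Saha et al., 2026). Hood & Schein (2026) constrain the core instead. Their separable nnCANDELINC writes it as a sum of $R$ rank-one terms, the first $K$ of which are latent anchors. With $N$ modes of latent size $K$, they prove uniqueness almost everywhere when $2R\le N(K-1)+1$.

In that proof, Kruskal's theorem (Kruskal, 1977; Sidiropoulos & Bro, 2000) first identifies all $R$ terms, and separability then selects $K$ of them. One could substitute a stronger CP theorem, whether deterministic (Lovitz & Petrov, 2023; Wang & Yuan, 2026) or generic (Qi et al., 2016). The argument would still need a unique CP decomposition, which a core of high rank typically lacks. *What do the anchors identify on their own?*

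This paper answers in terms of two quantities: the mass of the anchors, and their Hamming distance from the rest of the core. Mass alone bounds the total ambiguity, independently of $N$ and $R$. A distance logarithmic in the inverse mass removes it. Both statements are sharp up to absolute constants. For anchors that dominate their slices, distance two suffices.

Zeros in the core have been used before. Kiers et al. (1997) prove uniqueness for certain sparse $3\times3\times3$ cores. Our distance-two pattern is the spectrally diagonal form of Singh & Solomonik (2022), who give a locally convergent algorithm for it and note that it is generally not unique. Ribot et al. (2025), building on Mesters & Zwiernik (2024), prove generic uniqueness for this pattern with *orthogonal* factors, apart from one format. Anchors also resemble the pure subjects of grade-of-membership models, which identify the parameters when each subject's response probabilities are given (Chen & Gu, 2023). We are given only the population tensor. To our knowledge, ours are the first conditions on the core alone that identify non-orthogonal, dense factors at every parameter value with no loss of dimension.

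## 2. Model and Main Results

**Notation.** Fix $N\ge3$ and $K\ge2$. Core entries are indexed by *words* $g\in[K]^N$, and $d_H$ is Hamming distance. The constant word $\bar k=(k,\dots,k)$ is the $k$th *anchor*. An unmarked norm is the maximum norm or its induced operator norm. Logarithms are natural.

**Tucker decomposition.** A *decomposition* of a probability tensor $\mathcal X$ is an expression

$$\mathcal X=[\![\mathcal G;A^{(1)},\dots,A^{(N)}]\!],\qquad \mathcal X_{i_1,\dots,i_N}=\sum_{g}\mathcal G_g\prod_{n=1}^N A^{(n)}_{i_n,g_n},$$

where $\mathcal G\ge0$ sums to one and the columns of $A^{(n)}\in\mathbb R^{I_n\times K}$ are probability vectors. We assume throughout that every mode-$n$ unfolding of $\mathcal X$ has rank $K$.

**Competing factorizations.** Let $[\![\tilde{\mathcal G};\tilde A^{(1)},\dots,\tilde A^{(N)}]\!]$ be a second decomposition of $\mathcal X$. We measure the *ambiguity* in mode $n$ by

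$$\delta_n=\min_{\pi}\max_k\tfrac12\big\|\tilde A^{(n)}_{:,k}-A^{(n)}_{:,\pi(k)}\big\|_1\in[0,1],$$

where $\pi$ ranges over permutations of $[K]$.

The columns of $A^{(n)}$ and of $\tilde A^{(n)}$ are bases of the same space. Hence $A^{(n)}=\tilde A^{(n)}U^{(n)}$ for an invertible $U^{(n)}$, and $\tilde{\mathcal G}=[\![\mathcal G;U^{(1)},\dots,U^{(N)}]\!]$. In particular, the decompositions agree up to permutation exactly when every $\delta_n$ is zero. The columns of $U^{(n)}$ and of its inverse $V^{(n)}$ sum to one, but may have negative entries.

**Our representation.** Separable nnCANDELINC sets

$$\mathcal G_g=\sum_{r=1}^R\gamma_r\prod_{n=1}^N W^{(n)}_{g_n,r},\qquad W^{(n)}=[\,I_K\mid W_0^{(n)}\,],\tag{1}$$

with the weight vector and all columns on the simplex. If $\gamma_1,\dots,\gamma_K\ge\gamma$, then every $\mathcal G_{\bar k}\ge\gamma$. Conversely, any core with these entries at least $\gamma$ has such a representation, with one term per word. We therefore drop $R$ and describe the core directly.

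- It has **anchor mass** $\gamma>0$ if $\mathcal G_{\bar k}\ge\gamma$ for all $k$.
- It is **$(d,\eta)$-isolated** if $\sum_{g:\,0<d_H(g,\bar k)<d}\mathcal G_g\le\eta\,\mathcal G_{\bar k}$ for all $k$. When $\eta=0$ we call it **$d$-isolated**.
- It has **purity** $\rho$ if $\mathcal G_{\bar k}\ge\rho\sum_{g:\,g_n=k}\mathcal G_g$ for all $n$ and $k$.

As in Hood & Schein (2026), identifiability is within the model: both decompositions satisfy the stated conditions. Their CP ranks and their supports may differ.

**Test vectors.** For a row vector $f\in\mathbb R^K$ attached to mode $n$, write $\tilde f=fV^{(n)}$. Constant vectors, which we write as scalars, are unchanged by this map. For any choice of one vector per mode,

$$\sum_g\mathcal G_g\prod_n f_n(g_n)=\sum_g\tilde{\mathcal G}_g\prod_n\tilde f_n(g_n).\tag{2}$$

Let $\kappa_n$ be the least constant with $\|\tilde f\|\le\kappa_n\|f\|$ and $\|f\|\le\kappa_n\|\tilde f\|$ for all $f$. It is the largest $\ell_1$ norm of a column of $U^{(n)}$ or $V^{(n)}$. Thus $\nu_n=(\kappa_n-1)/2$ is the largest total negative mass in such a column.

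The first lemma is a quantitative, finite-dimensional relative of the theorem of Amir (1965) and Cambern (1967). The second says that an anchor cannot lie far outside the competing simplices in many modes at once.

**Lemma 2.1.** *If $\nu_n<1/3$, there is a permutation $\pi_n$ such that, for every $k$,*

$$\big\|V^{(n)}_{:,k}-e_{\pi_n(k)}\big\|_1\le4\nu_n,\qquad\sum_{l\ne\pi_n(k)}\big|V^{(n)}_{lk}\big|\le3\nu_n.$$

*In particular, $\delta_n\le2\nu_n$.*

**Lemma 2.2.** *Let $j\in[K]$ and $S\subseteq[N]$. If $f_n(j)=\|f_n\|=1$ for each $n\in S$, then $\mathcal G_{\bar j}\le\prod_{n\in S}(1+\|\tilde f_n\|)/2$.*

All proofs are in Appendix A. Together, the lemmas show what anchors achieve with no further assumption.

**Theorem 2.3.** *If both cores have anchor mass $\gamma$, then $\sum_{n=1}^N\delta_n\le9K\log(1/\gamma)$.*

The average mode is thus identified to within $O(1/N)$, although a few modes may remain highly ambiguous. Our main result controls every mode.

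**Theorem 2.4.** *Suppose both cores have anchor mass $\gamma$ and are $(d,\eta)$-isolated, where*

$$d\ge20\log(2/\gamma),\qquad\eta\le1/5.$$

*Then $\delta_n\le3\eta$ for every $n$. In particular, if both cores are $d$-isolated, the decompositions agree up to permutation.*

The condition on $d$ involves only $\gamma$. Exact isolation sets at most $K(NK)^{d-1}$ of the $K^N$ core entries to zero, and the non-anchor mass may be spread arbitrarily over the others.

The proof is a double count. Suppose an anchor of one decomposition protrudes far from the competing simplex in some mode. Isolation then forces it to be hidden from nonnegative tests in many modes. A dimension argument shows that anchors can be hidden only if a proportional number of the competitor's anchors protrude, and Lemma 2.2 limits how often that happens. Counting in both directions shows that nothing protrudes, and a contraction argument finishes the proof.

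**Remark 1.** Theorem 2.4 also covers the dense cores produced by (1). Suppose $\gamma_1,\dots,\gamma_K\ge\gamma$ and every entry of every $W_0^{(n)}$ is at most $1-\alpha$. By Chernoff's bound, each non-anchor term puts at most a fraction $e^{-\alpha N/8}$ of its mass at distance less than $\alpha N/2$ from a given anchor. So if $\alpha N\ge40\log(2/\gamma)$, any two such representations of $\mathcal X$, of any ranks, satisfy

$$\max_n\delta_n\le3e^{-\alpha N/8}/\gamma.$$

Theorem 2.4 concerns tensors of high order, such as the joint distribution of many survey items. The next result applies from order three, and allows arbitrarily unequal anchor masses.

**Theorem 2.5.** *If both cores are $2$-isolated and have purity $39/40$, the decompositions agree up to permutation.*

Here we build from $\mathcal X$ an operation that approximates entrywise squaring in both coordinate systems, which forces $\kappa_n$ to be close to one. This device is borrowed from the perturbation theory of function algebras (Jarosz, 1985). Isolation then turns approximate agreement into equality.

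## 3. Sharpness and Expressivity

We first test each theorem against exact examples. We then compare the resulting model with CP and Tucker.

### 3.1. Sharpness

**Proposition 3.1.**

*i. For every integer $b\ge1$ and $N\ge Kb$, some tensor has two decompositions with anchor mass $\gamma=2^{-b}/K$ and $\sum_n\delta_n=\frac K2\log_2\frac1{K\gamma}$.*

*ii. Let $\gamma\le1/(2K)$, let $2\le d\le\frac1{13}\log(1/\gamma)$, and let $N=10d$. Some tensor has two decompositions, not related by permutation, with positive factors and $d$-isolated cores of anchor mass $\gamma$.*

*iii. For $N=3$ and $K=4$, some tensor has a continuum of decompositions with positive factors and a $2$-isolated core of purity $1/2$.*

Part i matches Theorem 2.3 up to an absolute constant when $\gamma\le K^{-2}$. Part ii and Theorem 2.4 show that the isolation distance needed to guarantee identifiability is $\Theta(\log(1/\gamma))$, with constants independent of $K$. The obstruction comes from the MacWilliams identity: a suitably weighted self-dual code is the same nonnegative core in two different bases. Part iii places the optimal constant in Theorem 2.5 between $1/2$ and $39/40$.

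### 3.2. Expressivity

A $2$-isolated core has $NK(K-1)$ prescribed zeros, which is also the number of free parameters in $U^{(1)},\dots,U^{(N)}$. The zeros turn out to cost no dimension.

**Proposition 3.2.** *Consider the set of tensors whose entries sum to one and whose unfoldings all have rank $K$. Those with a decomposition satisfying Theorem 2.5, with positive factors, contain a nonempty relatively open subset of this set.*

For example, take $N=3$ and $K=8$, the core size in the recovery experiment of Hood & Schein (2026), and let $I_n=8$. Their theorem permits $R\le11$. Rank-one tensors of this size form a manifold of dimension $22$. By Sard's theorem, for almost every tensor the $R$-term CP decompositions form an empty set or a manifold of dimension $22R-512$, which is never zero.

Almost every tensor in our open set therefore has CP rank at least $24$ and infinitely many shortest CP decompositions. No theorem on CP uniqueness applies to these tensors, yet Theorem 2.5 identifies their Tucker parameters.

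## 4. Conclusion

Latent anchors can identify a nonnegative Tucker decomposition without a low-rank core. Their mass bounds the total ambiguity, and isolation at a logarithmic distance removes it. When the anchors dominate their slices, identifiability is compatible with the full dimension of Tucker.

Our results concern exact tensors with equal latent sizes, and they provide neither an estimator nor a sample complexity. We leave open whether every purity above $1/2$ suffices in Theorem 2.5, and whether purity can replace anchor mass in Theorem 2.4.

## Software and Data

No software or data were used.

## Impact Statement

This work is theoretical. Its guarantees depend on assumptions about latent structure that should be justified in each application.

## A. Proofs

When we apply (2), unspecified modes receive the constant vector $1$. "By symmetry" refers to exchanging the two decompositions, which exchanges $U^{(n)}$ with $V^{(n)}$ and $f$ with $\tilde f$.

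### Proof of Lemma 2.1.

We omit the mode index. Each column of $U$ or $V$ has negative mass at most $\nu$ and positive mass at most $1+\nu$. Fix a row $j$ and let $M=\max(0,\max_kV_{jk})$. Splitting the following sum by the sign of $U_{kj}$ gives

$$1=\sum_kV_{jk}U_{kj}\le M(1+\nu)+\nu^2.$$

So every row of $V$ has an entry of at least $1-\nu$. No column contains two such entries, because $2(1-\nu)>1+\nu$. Their positions define a permutation $\pi$ with $V_{\pi(k),k}\ge1-\nu$.

Outside row $\pi(k)$, column $k$ has negative mass at most $\nu$ and positive mass at most $2\nu$. This is the second inequality. The vector $V_{:,k}-e_{\pi(k)}$ sums to zero and has negative mass at most $2\nu$, which gives the first. Finally, $\tilde A=AV$, and $A$ does not increase $\ell_1$ norms, so $\delta\le2\nu$. □

### Proof of Lemma 2.2.

Apply (2) with $(1+f_n)/2$ in each mode $n\in S$. Every term on the left is nonnegative, and the word $\bar j$ contributes $\mathcal G_{\bar j}$. The right side is at most the stated product. □

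### Proof of Theorem 2.3.

The constant $\kappa_n$ is attained. So for each mode $n$, after possibly exchanging the decompositions, there are $f$ and $j$ with $f(j)=\|f\|=1$ and $\|\tilde f\|=1/\kappa_n$. Assign mode $n$ to this anchor, which is one of the $2K$ anchors of the two cores.

Apply Lemma 2.2 to each anchor and the modes assigned to it. Taking logarithms and summing gives

$$\sum_n\psi(\kappa_n)\le2K\log(1/\gamma),\qquad\psi(\kappa)=\log\frac{2\kappa}{1+\kappa}.$$

The function $\psi$ is increasing and concave, with $\psi(1)=0$ and $\psi(5/3)=\log(5/4)>2/9$. Hence $\psi(\kappa_n)\ge\frac29\min(1,3\nu_n)$. By Lemma 2.1 and $\delta_n\le1$, this is at least $\frac29\delta_n$. □

### Proof of Theorem 2.4.

Let $L=\log(1/\gamma)$, and note that $\gamma\le1/2$. We make two definitions for an anchor $j$ of $\mathcal G$ and a mode $n$.

- The anchor *protrudes* in mode $n$ if some $f$ satisfies $f(j)=\|f\|=1$ and $\|\tilde f\|\le1/3$.
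- A *detector* for it in mode $n$ is a vector $h$ with $h(j)=1$, with $0\le h(l)\le7/8$ for $l\ne j$, and with $\tilde h\ge0$. If there is no detector, the anchor is *hidden* in mode $n$.

The definitions for anchors of $\tilde{\mathcal G}$ are symmetric.

**i. Each anchor protrudes in at most $2.47L$ modes.** If it protrudes in $p$ modes, Lemma 2.2 gives $\gamma\le(2/3)^p$. The claim follows from $1/\log(3/2)<2.47$.

**ii. If $q$ anchors of $\tilde{\mathcal G}$ protrude in a mode, at most $5q$ anchors of $\mathcal G$ are hidden in that mode.** Let $Z$ be the space of vectors $f$ for which $\tilde f$ vanishes at the $q$ protruding indices. It has codimension $q$.

For nonzero $f\in Z$, the norm $\|\tilde f\|$ is attained at an index $k$ that does not protrude. After rescaling so that $\tilde f(k)=1$, we must have $\|f\|>1/3$. Hence

$$\|\tilde f\|\le3\|f\|\qquad\text{for all }f\in Z.\tag{3}$$

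Let $P$ be the orthogonal projection onto $Z$. The numbers $1-P_{jj}$ are nonnegative and sum to $q$, so at most $5q$ indices have $P_{jj}<4/5$. For any other index $j$, let $f\in Z$ be row $j$ of $P$ divided by $P_{jj}$. Then

$$f(j)=1,\qquad\sum_{l\ne j}f(l)^2=\frac1{P_{jj}}-1\le\frac14.$$

So $|f(l)|\le1/2$ for $l\ne j$, and $\|\tilde f\|\le3$ by (3). Therefore $h=(3+f)/4$ is a detector for $j$.

**iii. An anchor that protrudes in some mode is hidden in at least $12.5L$ modes.** Let $j$ protrude in mode $n$, with witness $f$, and let it be hidden in $b$ modes. Apply (2) with $1/3-f$ in mode $n$, and with a detector for $j$ in every other mode that has one. All the transformed vectors are nonnegative, so the right side is nonnegative.

On the left, the word $\bar j$ contributes $-\frac23\mathcal G_{\bar j}$. The words with $0<d_H(g,\bar j)<d$ contribute at most $\frac43\eta\,\mathcal G_{\bar j}\le\frac4{15}\mathcal G_{\bar j}$. Every remaining word differs from $\bar j$ in at least $d-1-b$ modes that carry a detector. Therefore

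$$\tfrac25\gamma\le\tfrac43(7/8)^{d-1-b}.$$

Since $1/\log(8/7)<7.5$ and $d\ge20L+13.8$, we obtain

$$b\ge d-1-7.5\big(L+\log(10/3)\big)\ge12.5L.$$

**iv. No anchor protrudes.** Let $J$ and $\tilde J$ be the numbers of anchors of $\mathcal G$ and $\tilde{\mathcal G}$ that protrude in at least one mode. Count the pairs $(j,n)$ such that anchor $j$ of $\mathcal G$ is hidden in mode $n$. Step iii bounds this count from below, and steps i and ii bound it from above:

$$12.5L\,J\le5\cdot2.47L\,\tilde J=12.35L\,\tilde J.$$

By symmetry, the same holds with $J$ and $\tilde J$ exchanged. Adding the two inequalities gives $J=\tilde J=0$. Thus (3) and its symmetric counterpart hold for all vectors, so every $\kappa_n\le3$. Equivalently, $\nu:=\max_n\nu_n\le1$.

**v. Contraction.** By symmetry, assume that column $j$ of $U^{(n)}$ has negative mass $\nu$. In mode $n$, let $\tilde f$ be the indicator of the negative entries of this column. Then $f=\tilde fU^{(n)}$ satisfies $f(j)=-\nu$ and $f\le1+\nu$.

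In each mode $m\ne n$, use $h=(e_j+\nu)/(1+\nu)$. The entries of $V^{(m)}$ are at least $-\nu$, so $\tilde h\ge0$. Moreover $h(j)=1$, and all other entries of $h$ equal $s:=\nu/(1+\nu)\le1/2$. Splitting the words as in step iii, (2) yields

$$0\le-\nu\,\mathcal G_{\bar j}+(1+\nu)\big(\eta\,\mathcal G_{\bar j}+s^{d-1}\big).$$

Dividing by $(1+\nu)\mathcal G_{\bar j}$ gives $s\le\eta+s\,2^{2-d}/\gamma$. The hypothesis on $d$ implies $2^{-d}\le(\gamma/2)^{13}$, so $2^{2-d}/\gamma<0.01$. Hence $s\le\eta/0.99$. Since $\eta\le1/5$,

$$\nu=\frac s{1-s}\le1.3\,\eta<\frac13.$$

Lemma 2.1 now gives $\delta_m\le2\nu\le3\eta$ in every mode $m$. □

### Proof of Theorem 2.5.

Let $\varepsilon=1/40$. Regard $g$ as a random word with law $\mathcal G$, and let $p_n(k)=\Pr(g_n=k)$. These marginals are positive because the unfoldings have rank $K$. Purity says that

$$\Pr(g\ne\bar k\mid g_n=k)\le\varepsilon.\tag{4}$$

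Objects defined from $\tilde{\mathcal G}$ carry a tilde.

**i. Every $\kappa_n$ is at most $1.17$.** Choose any three distinct modes and call them $1,2,3$. For $m=1,2$, define

$$(M_mf)(k)=\mathbb E[f(g_m)\mid g_3=k].$$

Then $\|M_m\|\le1$, and $\|M_m-I\|\le2\varepsilon$ by (4). So $M_m$ is invertible, with $\|M_m^{-1}\|\le\beta:=1/(1-2\varepsilon)$. For $\phi\in\mathbb R^K$, put $f=M_1^{-1}\phi$ and $h=M_2^{-1}\phi$, and define

$$Q(\phi)(k)=\mathbb E[f(g_1)h(g_2)\mid g_3=k].$$

We claim that

$$(2\beta-\beta^2)\|\phi\|^2\le\|Q(\phi)\|\le\beta^2\|\phi\|^2.\tag{5}$$

Since $Q$ is quadratic, we may assume $\phi(k)=\|\phi\|=1$ for some $k$. Then $\|f\|,\|h\|\le\beta$, which gives the upper bound. It also gives $(\beta-f(g_1))(\beta-h(g_2))\ge0$. Taking the expectation given $g_3=k$ yields $Q(\phi)(k)\ge2\beta-\beta^2$. This proves (5), and the same bounds hold for $\tilde Q$.

Define a linear map $T$ by requiring, for all vectors $z$ in mode $3$,

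$$\sum_kp_3(k)\phi(k)z(k)=\sum_k\tilde p_3(k)\,(T\phi)(k)\,\tilde z(k).$$

Apply (2) to $(f,1,z)$, $(1,h,z)$ and $(f,h,z)$. The first two give $TM_1f=\tilde M_1\tilde f$ and $TM_2h=\tilde M_2\tilde h$. The third then gives $TQ(\phi)=\tilde Q(T\phi)$.

Choose $\phi$ with $\|\phi\|=1$ and $\|T\phi\|=\|T\|$. By (5),

$$(2\beta-\beta^2)\|T\|^2\le\|\tilde Q(T\phi)\|=\|TQ(\phi)\|\le\beta^2\|T\|.$$

So $\|T\|\le\beta/(2-\beta)=1/(1-4\varepsilon)$. Since $\tilde f=\tilde M_1^{-1}TM_1f$ for every $f$ in mode $1$,

$$\|\tilde f\|\le\frac{\|f\|}{(1-2\varepsilon)(1-4\varepsilon)}\le1.17\,\|f\|.$$

Mode $1$ was arbitrary. By symmetry, $\kappa_n\le1.17$ and $\nu_n\le0.085$ for every $n$.

**ii. The permutations $\pi_n$ of Lemma 2.1 coincide.** Fix $k$ and distinct modes $m,n$, and let $j=\pi_n(k)$. In mode $m$, let $u$ be row $k$ of $U^{(m)}$, so that $\tilde u=e_k$. In mode $n$, set $z(j)=0$ and $z(l)=\operatorname{sign}u(l)$ for $l\ne j$. Write

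$$w=p_m(j)|u(j)|,\qquad w'=\sum_{l\ne j}p_m(l)|u(l)|.$$

Conditioning on $g_m$ and using (4),

$$\mathbb E[u(g_m)z(g_n)]\ge(1-2\varepsilon)w'-\varepsilon w.$$

By (2) and the purity of $\tilde{\mathcal G}$, the same expectation is at most $\tilde p_m(k)\big(|\tilde z(k)|+\varepsilon\|\tilde z\|\big)$. Lemma 2.1 gives $|\tilde z(k)|\le3\nu_n\le0.255$, and step i gives $\|\tilde z\|\le1.17$. Also $0<\tilde p_m(k)=\mathbb E[u(g_m)]\le w+w'$. Combining these bounds,

$$0.95w'-0.025w\le0.285(w+w').$$

It follows that $w'\le0.47w$ and $w>0$. Thus $\pi_n(k)$ is the unique maximizer of $l\mapsto p_m(l)|U^{(m)}_{kl}|$, a function that does not depend on $n$. Any two modes can be compared through a third mode $m$, so all $\pi_n$ are equal.

Relabel the states of the second decomposition by this common permutation, which preserves the hypotheses. Every $\pi_n$ is now the identity, and $w'\le0.47w$ reads

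$$\sum_{l\ne k}p_m(l)\big|U^{(m)}_{kl}\big|\le0.47\,p_m(k)\big|U^{(m)}_{kk}\big|.\tag{6}$$

By Lemma 2.1, each column of $I-V^{(m)}$ sums to zero and has positive mass at most $0.17$. The entries of $U^{(m)}$ lie in $[-\nu_m,1+\nu_m]$, an interval of length at most $1.17$. Since $U^{(m)}-I=U^{(m)}(I-V^{(m)})$ and $0.17\cdot1.17<0.2$, all entries of $U^{(m)}-I$ and $V^{(m)}-I$ have modulus at most $0.2$.

In particular, the permutations obtained after exchanging the decompositions are also the identity. The symmetric counterpart of (6) therefore holds too.

**iii. Contraction.** Let $\tau\le0.2$ be the largest modulus of an off-diagonal entry in any $U^{(m)}$ or $V^{(m)}$. By symmetry, assume it occurs in column $k$ of $V^{(n)}$.

For $m\ne n$, let $x_m$ be row $k$ of $U^{(m)}$ divided by $U^{(m)}_{kk}\ge0.8$. Then $x_m(k)=1$, and $|x_m(l)|\le r:=\tau/0.8\le1/4$ for $l\ne k$. Define

$$y_l=\sum_{g:\,g_n=l}\mathcal G_g\prod_{m\ne n}x_m(g_m).$$

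This is the left side of (2) with $e_l$ in mode $n$. Each $\tilde x_m$ is a positive multiple of $e_k$, and $\tilde{\mathcal G}$ is $2$-isolated, so only the word $\bar k$ contributes to the right side. Hence $y_l=cV^{(n)}_{lk}$ for some $c>0$ independent of $l$. Since the column sums to one, $c=\sum_ly_l$.

In the definition of $y$, the word $\bar k$ contributes $\mathcal G_{\bar k}e_k$. To bound the other words, fix distinct modes $m,m'\ne n$ and consider two groups.

- The words $g\ne\bar k$ with $g_m=k$ or $g_{m'}=k$ have total mass at most $2\varepsilon\mathcal G_{\bar k}/(1-\varepsilon)$, by (4). Since $\mathcal G$ is $2$-isolated, each such word of positive mass differs from $\bar k$ in some mode other than $n$. Its product therefore has modulus at most $r$.
- For words with $g_m\ne k$ and $g_{m'}\ne k$, the product has modulus at most $r|x_m(g_m)|$. By (6) and (4), the moduli of their contributions sum to at most $0.47\,r\,\mathcal G_{\bar k}/(1-\varepsilon)$.

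Together these give $\|y-\mathcal G_{\bar k}e_k\|_1\le0.54\,r\,\mathcal G_{\bar k}$. Consequently,

$$\tau=\max_{l\ne k}\frac{|y_l|}{c}\le\frac{0.54\,r}{1-0.54\,r}\le\frac{0.675\,\tau}{0.865}.$$

This forces $\tau=0$. Every $U^{(m)}$ is then diagonal with unit column sums, so it is the identity. □

### Proof of Proposition 3.1.

**i.** Choose disjoint sets $S_1,\dots,S_K$ of $b$ modes each. For $n\in S_k$, let $\tilde A^{(n)}$ be the identity with column $k$ replaced by $(e_k+e_l)/2$, for some $l\ne k$. In the remaining modes let $\tilde A^{(n)}=I_K$. Let $\tilde{\mathcal G}$ be uniform on the anchors, and let $\mathcal X$ be the resulting tensor.

A second decomposition has $A^{(n)}=I_K$ and $\mathcal G=\mathcal X$, and it satisfies $\mathcal G_{\bar k}\ge2^{-b}/K$. The $Kb$ selected modes have $\delta_n=1/2$, and the others have $\delta_n=0$.

For the remaining parts, it suffices to find a suitable core with $[\![\mathcal G;U^{(1)},\dots,U^{(N)}]\!]=\mathcal G$, where the $U^{(n)}$ are invertible, have unit column sums, and are not all permutation matrices. Indeed, let $B$ be the $K\times K$ matrix with all entries $1/K$. For small $\theta>0$, the matrices

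$$A^{(n)}=(1-\theta)B+\theta I_K,\qquad\tilde A^{(n)}=A^{(n)}V^{(n)}=(1-\theta)B+\theta V^{(n)}$$

are positive and invertible, and they give two decompositions that are not related by permutation. The rank assumption holds because each unfolding of a $2$-isolated core with positive anchors contains a nonsingular diagonal $K\times K$ submatrix.

**ii.** First let $K=2$, with states $\{0,1\}$. We use a standard count: each nonconstant binary word of even weight lies in a fraction $1/(2^{N/2-1}+1)$ of the self-dual codes of even length $N$ (MacWilliams & Sloane, 1977, Chapter 19). Every self-dual code has $2^{N/2}$ words, all of even weight, and contains both constant words.

With $N=10d$, the number of words of weight less than $d$ is at most

$$9^{d-1}\sum_i\binom Ni9^{-i}=9^{d-1}(10/9)^{10d}<26^d/9<2^{N/2-1}.$$

By a union bound, some self-dual code $C$ has minimum distance at least $d$. Let $t=\sqrt2-1$, write $|g|$ for the weight of $g$, and set

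$$\mathcal G_g=\frac{t^{|g|}\,\mathbb 1[g\in C]}{Z},\qquad U^{(n)}=\frac1{\sqrt2}\begin{pmatrix}1&1/t\\t&-1\end{pmatrix},$$

where $Z$ is the normalizing constant. This matrix has unit column sums and is its own inverse. Its $(a,a')$ entry is $(-1)^{aa'}t^{a-a'}/\sqrt2$. The transformed core therefore has entries

$$\frac{t^{|g'|}}{Z\,2^{N/2}}\sum_{g\in C}(-1)^{g'\cdot g}=\frac{t^{|g'|}\,\mathbb 1[g'\in C^\perp]}{Z}=\mathcal G_{g'}.$$

The core is $d$-isolated. Since $Z\le(1+t)^N$, both anchors have mass at least

$$\Big(\frac t{1+t}\Big)^N=(2+\sqrt2)^{-10d}\ge2e^{-13d}\ge2\gamma.$$

For $K>2$, halve this core, divide the remaining mass equally among $K-2$ new anchors, and extend each $U^{(n)}$ by the identity. Each new anchor has mass at least $1/(2K)\ge\gamma$ and lies at distance $N$ from the rest of the support.

**iii.** We use the $2\times2$ matrix multiplication tensor and its classical symmetries (de Groote, 1978). Let the states be pairs of bits, and let $\mathcal G$ be uniform on the eight words $\big((a,b),(b,c),(c,a)\big)$.

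The four words with $a+b+c$ even use each state exactly once in each mode, so we may label the states to make them the anchors. Each slice contains two words, so the purity is $1/2$. Each bit appears in two modes, so the core is $2$-isolated.

For $0<t<1/4$, let $P=\begin{pmatrix}1-t&t\\t&1-t\end{pmatrix}$. Apply $P$ to the bit $b$ in mode $1$, and $P^{-1}$ to the bit $b$ in mode $2$. Both maps have unit column sums. Since $P$ is symmetric,

$$\sum_bPe_b\otimes P^{-1}e_b=\sum_be_b\otimes e_b,$$

so $\mathcal G$ is unchanged. These matrices are uniformly bounded, so one value of $\theta$ works for all $t$. □

### Proof of Proposition 3.2.

Let $\mathcal N$ be the set of words at distance one from an anchor. Since $N\ge3$, each arises in exactly one way by replacing coordinate $n$ of some $\bar k$ with some $l\ne k$.

Parameterize matrices with unit column sums by their off-diagonal entries. For a real tensor $\mathcal H$, let $F(\mathcal H,U)$ be the restriction of $[\![\mathcal H;U^{(1)},\dots,U^{(N)}]\!]$ to $\mathcal N$. Let $\mathcal D$ be uniform on the anchors. At $(\mathcal D,I)$, the entry of $F$ indexed by $(n,l,k)$ has derivative $1/K$ with respect to $U^{(n)}_{lk}$, and derivative zero with respect to the other off-diagonal entries. The Jacobian in $U$ is therefore invertible.

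Choose a core $\mathcal G^0$ that vanishes on $\mathcal N$ and is positive elsewhere. Take it so close to $\mathcal D$ that the Jacobian at $(\mathcal G^0,I)$ is invertible and the inequalities defining purity $39/40$ are strict. By the implicit function theorem, every $\mathcal H$ near $\mathcal G^0$ whose entries sum to one admits $U$ near $I$ such that $\mathcal G=[\![\mathcal H;U^{(1)},\dots,U^{(N)}]\!]$ vanishes on $\mathcal N$. By continuity, $\mathcal G$ is positive elsewhere and has purity $39/40$.

Now fix positive factor matrices $A_0^{(n)}$ of rank $K$, and let $\mathcal X^0=[\![\mathcal G^0;A_0^{(1)},\dots,A_0^{(N)}]\!]$. Suppose $\mathcal X$ is near $\mathcal X^0$, sums to one, and has unfoldings of rank $K$. The column spaces of its unfoldings are then near those of $\mathcal X^0$.

Project $A_0^{(n)}$ onto these spaces and rescale the columns to sum to one. This gives matrices $B^{(n)}$ near $A_0^{(n)}$ with $\mathcal X=[\![\mathcal H;B^{(1)},\dots,B^{(N)}]\!]$, where $\mathcal H$ is near $\mathcal G^0$ and sums to one. The core $\mathcal G$ above and the positive factors $B^{(n)}(U^{(n)})^{-1}$ form the required decomposition. □
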